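# A fourth-order transition at the de Almeida–Thouless edge of SCAD regression on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with the smoothly clipped absolute deviation (SCAD) penalty, for Gaussian data and an independent overcomplete Gaussian basis. Sakata and Xu found that the replica symmetric (RS) prediction for the representation error improves as the penalty becomes more concave, until the prediction loses stability at the de Almeida–Thouless (AT) edge. We ask what the true minimum does just past that edge. For every penalty level $\lambda$, we minimise over a ball slightly larger than the predicted norm of the solution. The constraint is inactive at the minimiser, and it can be dropped when $\lambda$ is sufficiently small or sufficiently large. We prove that when the AT condition fails by a small amount $\varepsilon$, the minimum exceeds the RS value by $C_*\varepsilon^4+O(\varepsilon^{9/2})$, with $C_*>0$ explicit. The transition is therefore of fourth order. The exponent comes from the corners of the SCAD thresholding rule. An incremental message passing algorithm reaches the minimum to within $O(\varepsilon^{9/2})$. The representation error of the minimiser follows the RS curve to within $O(\varepsilon^2)$, so it keeps decreasing just past the edge.

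## 1. Introduction

Nonconvex penalties reduce the bias of $\ell_1$ regularisation, at the price of a harder minimisation problem. The SCAD penalty of Fan and Li [2] controls this trade through a parameter $a$, and becomes the $\ell_1$ penalty as $a\to\infty$.

Sakata and Xu [1] analysed SCAD for the sparse representation of Gaussian data, using approximate message passing (AMP) and the replica method. They found a region of parameters in which the RS solution is stable. They identified its boundary, the AT edge [3], with the loss of stability of AMP, and observed that the representation error within the region is smallest on the boundary. The most useful parameters thus lie exactly where the analysis stops. This paper asks how fast the RS prediction fails beyond the edge, and whether anything is gained by crossing it.

### 1.1. The corners of the SCAD estimator

The RS solution describes each coefficient through a thresholding function $\eta$ of a standard Gaussian variable $Z$. The AT condition bounds $\mathbb E\,\eta'(Z)^2$. Take two Gaussian variables $Z,Z'$ with correlation $1-\tau$. Since $\eta'$ has jumps, $\mathbb E\,\eta'(Z)\eta'(Z')$ falls below $\mathbb E\,\eta'(Z)^2$ by an amount of order $\sqrt\tau$. For a smooth function the amount would be of order $\tau$.

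A violation of size $\varepsilon$ is therefore confined to a window of correlations of length $O(\varepsilon^2)$. Repairing it costs an energy of order $\varepsilon^2$ per unit length, which suggests a total of order $\varepsilon^4$. We turn this picture into matching upper and lower bounds.

### 1.2. Overview of related work

The replica analysis of SCAD was extended to signal estimation in [6]. On the rigorous side, Vilucchio et al. [4] combined Gordon's inequality with AMP to prove RS formulas for nonconvex generalised linear models. They assume that the optimiser of a scalar problem satisfies the strict AT condition. Montanari and Saeed [5] give conditions for trivialisation of nonconvex landscapes. These results concern the stable side of the edge.

For the unstable side, Montanari and Zhou [7] and Huang, Sellke and Sun [8] describe what classes of efficient algorithms achieve in related models, in terms of stochastic control. Variational formulas for perceptron free energies at positive temperature have also been obtained recently [9, 10]. In physics, a square-root singularity of the order parameter was predicted for the unsatisfiable perceptron by Franz et al. [11], and our trial order parameter has the same singularity. We know of no earlier determination of the order of the SCAD transition, either rigorous or heuristic.

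Our two general tools adapt known methods. The algorithm is an incremental AMP in the sense of [12, 13]; see also [7, 8]. The lower bound is a Guerra interpolation [14] in which rows are added one at a time, as in [15], and it is written in the martingale form of [18]. The contribution is the analysis at the edge, where the two bounds agree to leading order.

### 1.3. Main contributions

The statements are in Section 2. Unless stated otherwise, the minimum is taken over a ball slightly larger than the RS norm, and $a$ is close to the edge.

- For every $\lambda$, a stable RS solution exists exactly when $a\ge a_c(\lambda)$, and it is unique. Its representation error is strictly increasing in $a$, as observed in [1] (Appendix A).
- An incremental AMP reaches the RS energy plus $C_*\varepsilon^4+O(\varepsilon^{9/2})$ (Section 3).
- No vector in the ball does better, to the same accuracy (Section 4).
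- The representation error of the minimiser crosses the edge with the RS slope (Section 5.1).
- For sufficiently small or large $\lambda$, these results hold with no norm constraint (Section 5.2).

## 2. Problem settings

Let $\boldsymbol y\in\mathbb R^M$ and $\boldsymbol A\in\mathbb R^{M\times N}$ have independent entries, with laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1/M)$ respectively. We let $N\to\infty$ with $M/N\to\alpha\in(0,1)$. Put $\kappa=1/(a-1)$. The SCAD penalty and the energy density are

$$
J(x)=\begin{cases}\lambda|x|,&|x|\le\lambda,\\ \lambda|x|-\frac\kappa2(|x|-\lambda)^2,&\lambda<|x|\le a\lambda,\\ \frac12(a+1)\lambda^2,&|x|>a\lambda,\end{cases}
\qquad
e(\boldsymbol x)=\frac1M\Big\{\frac12\|\boldsymbol y-\boldsymbol{Ax}\|^2+J(\boldsymbol x)\Big\},
$$

where $J(\boldsymbol x)=\sum_iJ(x_i)$.

Throughout, $B$ is a standard Brownian motion on $[0,1]$ with filtration $(\mathcal F_s)$, $Z=B_1$, and $\varphi$ is the standard normal density. We abbreviate $\nu[\,\cdot\,]=\alpha^{-1}\mathbb E[\,\cdot\,]$. Time integrals run over $[0,1]$ unless limits are shown. "With high probability" means with probability tending to one.

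### 2.1. The replica symmetric solution

For $b,t>0$ define

$$
\Phi_t(h)=\max_x\Big\{hx-\frac t2x^2-J(x)\Big\},\qquad
\Psi(b,t)=\frac{b^2}{2t}+\frac{t\sigma^2}2-\frac{b^2}2-\nu[\Phi_t(bZ)].
$$

Let $x_t(h)$ be the maximiser. For $t>\kappa$ it is unique and Lipschitz in $h$, and $\Psi$ is smooth. An *RS solution* is a critical point of $\Psi$ with $t>\kappa$. In the notation of [1], $t=\hat Q$, and $b^2=\hat\chi$ is the predicted representation error. Set

$$
E=\frac{b^2}{t^2},\qquad \eta(z)=\frac{x_t(bz)}{\sqrt E},\qquad f=\frac t{t-\kappa},\qquad (z_1,z_2,z_3)=\frac\lambda b\,(1,\,1+t,\,at).
$$

The function $\eta$ is odd and continuous. Its slope is $0,1,f,1$ on the four intervals of $(0,\infty)$ cut out by $z_1<z_2<z_3$. It satisfies $0\le\eta(z)\le z$ for $z\ge0$, and $\eta(z)=z$ for $z\ge z_3$. As in [1], the transient region $z_2<|z|<z_3$ is called $\mathrm{II}$. We put $\gamma=\nu[1_{\mathrm{II}}(Z)]$.

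The critical point equations read

$$
\nu[\eta'(Z)]=1-t,\qquad \nu[\eta(Z)^2]=1-\sigma^2/E. \tag{1}
$$

With $X^0=\sqrt E\,\eta(Z)$, the predicted value of $\|\boldsymbol x\|^2/M$ and the predicted energy are

$$
Q=E-\sigma^2,\qquad e_{\rm RS}=\Psi(b,t)=\frac{b^2}2+\nu[J(X^0)].
$$

The AT parameter is

$$
\varepsilon=\nu[\eta'(Z)^2]-1=f(f-1)\gamma-t. \tag{2}
$$

The solution is *stable* if $\varepsilon\le0$. The instability condition of [1] is $\varepsilon>0$.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $\sigma,\lambda>0$. There is $a_c\in(2,\infty)$ such that a stable RS solution exists if and only if $a\ge a_c$. It is unique, and it extends smoothly to $a$ slightly below $a_c$. We have $\varepsilon=0$ at $a_c$, and for $a\ge a_c$,*

$$
\frac{d\varepsilon}{da}<0,\qquad \frac{db}{da}>0,\qquad \Psi_{tt}(b,t)>0,\qquad \Psi(b,t')>\Psi(b,t)\quad\text{for all }t'>t .
$$

The proof is in Appendix A. From now on, RS quantities refer to this branch.

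### 2.2. The minimum near the edge

Call $\bar Q$ *admissible* if, at $a=a_c$, we have $\bar Q>Q$ and

$$
\Psi(b,t')>\Psi(b,t)\qquad\text{whenever }\ b/\sqrt{\sigma^2+\bar Q}\le t'<t. \tag{3}
$$

Since $\Psi_{tt}>0$, every $\bar Q$ slightly above $Q$ is admissible. Define

$$
e_N=\min_{\|\boldsymbol x\|^2\le M\bar Q}e(\boldsymbol x),\qquad
\omega=\frac{2}{\alpha\sqrt\pi}\Big\{\varphi(z_1)+(f-1)^2\big(\varphi(z_2)+\varphi(z_3)\big)\Big\},\qquad
C_*=\frac{E}{48f\omega^2}.
$$

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\sigma,\lambda>0$ and an admissible $\bar Q$. There are $\delta,K>0$ such that (i)–(iii) hold as $N\to\infty$, for each fixed $a$ with $|a-a_c|<\delta$. Here $\varepsilon_+=\max(\varepsilon,0)$.*

*(i) The minimum satisfies*

$$
\big|e_N-e_{\rm RS}-C_*\varepsilon_+^4\big|\le K\varepsilon_+^{9/2}+o_P(1).
$$

*(ii) For every $\iota>0$, a randomised algorithm with high probability returns a vector in the ball with $e(\boldsymbol x)\le e_N+K\varepsilon_+^{9/2}+\iota$. It uses a number of multiplications by $\boldsymbol A$ and $\boldsymbol A^{\rm T}$ that does not depend on $N$.*

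*(iii) Every minimiser $\hat{\boldsymbol x}$ satisfies*

$$
\Big|\frac{\|\boldsymbol y-\boldsymbol A\hat{\boldsymbol x}\|^2}M-b^2\Big|+\Big|\frac{\|\hat{\boldsymbol x}\|^2}M-Q\Big|\le K\varepsilon_+^2+o_P(1).
$$

*(iv) There are $0<\lambda_-<\lambda_+<\infty$, depending on $\alpha$ and $\sigma$, such that for $\lambda\notin[\lambda_-,\lambda_+]$ statements (i)–(iii) also hold for the minimum over all of $\mathbb R^N$.*

The function $e_{\rm RS}$ is smooth in $a$, and $\varepsilon$ has a simple zero at $a_c$. So any subsequential limit of $e_N$ has a Taylor expansion of order three at $a_c$, while its two one-sided coefficients of order four differ. This is the sense in which the transition is of fourth order.

By (iii), the minimiser lies inside the ball when $a$ is close to $a_c$. Its representation error is

$$
b(a_c)^2-c_1(a_c-a)+O\big((a_c-a)^2\big)+o_P(1),\qquad c_1>0 .
$$

In the proofs, constants in $O(\cdot)$ are uniform for $a$ near $a_c$.

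## 3. Approximate message passing algorithm

### 3.1. Incremental AMP and its density evolution

A *control* is a process $\xi_s=\xi(s,B_s)$, where $\xi$ is bounded and continuous on $[0,1)\times\mathbb R$, and Lipschitz in its second argument for each $s$.

**Proposition 3.** *Let $\xi$ be a control with $\nu[\xi_s^2]\le1$ for all $s$. Put $Y=\int\xi_s\,dB_s$, assume $\nu[Y^2]<1$, and let $E'=\sigma^2/(1-\nu[Y^2])$. For every $\iota>0$, an AMP with a fixed number of steps returns a vector $\boldsymbol x$ such that, with high probability, $\|\boldsymbol x\|^2/M$ is within $\iota$ of $E'-\sigma^2$ and $e(\boldsymbol x)$ is within $\iota$ of*

$$
U(\xi)=\nu\big[J(\sqrt{E'}\,Y)\big]+\frac{E'}2\int\big(1-\nu[\xi_s]\big)^2ds. \tag{4}
$$

We use the state evolution theorem for AMP with memory ([19]; see also [7, 12]). Consider the iteration

$$
\boldsymbol z^j=\boldsymbol A^{\rm T}\boldsymbol u^j-\sum_{l<j}\mathbb E[\partial_lF_j]\,\boldsymbol g^l,\qquad
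\boldsymbol p^j=\boldsymbol A\boldsymbol g^j-\sum_{l\le j}\nu[\partial_lg_j]\,\boldsymbol u^l .
$$

Here $\boldsymbol g^j=g_j(\boldsymbol z^0,\dots,\boldsymbol z^j)$, and $\boldsymbol u^j$ is a function $F_j$ of $\boldsymbol p^0,\dots,\boldsymbol p^{j-1}$ and of Gaussian side information independent of $\boldsymbol A$. The functions are Lipschitz and act coordinatewise. The theorem says that the empirical laws of the rows converge in probability, together with their second moments. The limit of $(\boldsymbol z^j)$ is centred Gaussian with covariance $\mathbb E[F_jF_l]$. The limit of $(\boldsymbol p^j)$ is centred Gaussian with covariance $\nu[g_jg_l]$, and is independent of the side information. All expectations refer to these limits.

*Proof of Proposition 3.* Fix $n$, let $T(z)=\max(-1,\min(z,1))$, and put

$$
g_j(z^0,\dots,z^j)=\xi\big(j/n,\ z^0+\dots+z^{j-1}\big)\,T(z^j).
$$

Let $q_j=\nu[g_j^2]$ and $d_j=\nu[\partial_jg_j]$, evaluated at independent $\mathcal N(0,1/n)$ arguments. The hypothesis gives $q_j\le1/n$. Hence the numbers $\varsigma_0=1/n$ and $\varsigma_j=1/n-q_{j-1}$, for $1\le j<n$, are nonnegative. Put $E_n=\sigma^2/\sum_j\varsigma_j$.

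By sampling from the conditional law given the sum, write $\boldsymbol y/\sqrt{E_n}=\sum_{j<n}\boldsymbol y^j$ with independent $\boldsymbol y^j\sim\mathcal N(0,\varsigma_j\boldsymbol I)$. Starting from $\boldsymbol u^{-1}=0$ and $\boldsymbol g^{-1}=0$, iterate

$$
\boldsymbol u^j=\boldsymbol y^j-\boldsymbol A\boldsymbol g^{j-1}+d_{j-1}\boldsymbol u^{j-1},\qquad
\boldsymbol z^j=\boldsymbol A^{\rm T}\boldsymbol u^j+\boldsymbol g^{j-1},\qquad
\boldsymbol g^j=g_j(\boldsymbol z^0,\dots,\boldsymbol z^j). \tag{5}
$$

The output is $\boldsymbol x=\sqrt{E_n}\sum_{j\le n-2}\boldsymbol g^j$.

We claim that (5) is the AMP with $F_j=y^j-p^{j-1}$, and that the limits of the $\boldsymbol z^j$ are independent $\mathcal N(0,1/n)$ variables. Suppose this holds up to index $j$. Since $T$ is odd, $\nu[g_jg_l]=\nu[\partial_lg_j]=0$ for $l<j$. So no further reaction terms appear, and $F_{j+1}$ is orthogonal to its predecessors. Its variance is $\varsigma_{j+1}+q_j=1/n$. This proves the claim by induction.

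Summing the first equation of (5) gives

$$
\frac{\boldsymbol y-\boldsymbol{Ax}}{\sqrt{E_n}}=\boldsymbol u^{n-1}+\sum_{j\le n-2}(1-d_j)\,\boldsymbol u^j .
$$

Thus $\|\boldsymbol y-\boldsymbol{Ax}\|^2/M$ tends to $(E_n/n)\{1+\sum_{j\le n-2}(1-d_j)^2\}$. Now let $n\to\infty$. The effect of $T$ vanishes, and $\sum_jg_j$, evaluated at Brownian increments, converges to $Y$ in $L^2$. Hence $E_n\to E'$ and (4) follows. ∎

### 3.2. Microscopic stability near the edge

Define the martingales

$$
m_s=\mathbb E[\eta'(Z)\mid\mathcal F_s],\qquad \pi_s=\mathbb E[1_{\rm II}(Z)\mid\mathcal F_s].
$$

Both are controls, and $\eta(Z)=\int m_s\,dB_s$. If $\varepsilon\le0$, then $\nu[m_s^2]\le1$, and (1) gives $U(m)=e_{\rm RS}$. If $\varepsilon>0$, the constraint fails near $s=1$.

**Lemma 4.** *As $\tau=1-s\to0$,*

$$
\nu[m_s^2]=1+\varepsilon-\omega\sqrt\tau+O(\tau),\qquad \nu[m_s\pi_s]=f\gamma+O(\sqrt\tau).
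$$

*Proof.* Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal F_s$. Then

$$
\nu[\eta'(Z)^2]-\nu[m_s^2]=\tfrac12\,\nu\big[(\eta'(Z)-\eta'(Z'))^2\big].
$$

The difference $Z-Z'$ has law $\mathcal N(0,2\tau)$ and is independent of $Z+Z'$. So a fixed level $z$ separates $Z$ from $Z'$ with probability $2\varphi(z)\sqrt{\tau/\pi}+O(\tau)$. Two distinct levels do so with exponentially small probability. The jumps of $\eta'$ have size $1$ at $\pm z_1$, and size $f-1$ at $\pm z_2$ and $\pm z_3$. Summing over them gives the first formula. The second follows in the same way from $\nu[m_s\pi_s]=\nu[\eta'(Z)1_{\rm II}(Z')]$. ∎

For the rest of this section, $\varepsilon>0$ is small. Let

$$
D(s)=(\nu[m_s^2]-1)_+,\qquad s_0=1-4\varepsilon^2/\omega^2 .
$$

Since $\nu[m_s^2]$ is nondecreasing, $D$ vanishes on $[0,s_0]$. On $[s_0,1]$ it equals $(\varepsilon-\omega\sqrt{1-s})_++O(\varepsilon^2)$. Therefore

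$$
\int(\varepsilon-\omega\sqrt{1-s})_+^2\,ds=\frac{\varepsilon^4}{6\omega^2},\qquad \int D^2\,ds=\frac{\varepsilon^4}{6\omega^2}+O(\varepsilon^5). \tag{6}
$$

We will use three elementary facts about the interval $[s_0,1]$. A probability, or an $L^2$ error, is *negligible* if it is $O(e^{-c/\varepsilon})$ for some $c>0$.

- **(L1)** Say that $B_{s_0}$ is *near* $z_j$ if $\big||B_{s_0}|-z_j\big|<\sqrt\varepsilon$. This event has probability $O(\sqrt\varepsilon)$.
- **(L2)** Consider a stochastic integral over $[s_0,1]$ with integrand bounded by $O(\varepsilon)$. Conditionally on $\mathcal F_{s_0}$, it is sub-Gaussian with variance parameter $O(\varepsilon^4)$. In particular, its modulus exceeds $\varepsilon$ with negligible probability.
- **(L3)** The probability that $|Z-B_{s_0}|>\sqrt\varepsilon/2$ is negligible. By conditional Jensen, for $s\ge s_0$ we have $\pi_s=1_{\rm II}(B_{s_0})$ up to negligible error, unless $B_{s_0}$ is near $z_2$ or $z_3$. Likewise $m_s=\eta'(B_{s_0})$, unless $B_{s_0}$ is near some $z_j$.

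### 3.3. The energy reached beyond the edge

We lower the slope in the transient region just enough to restore stability:

$$
\xi_s=m_s-v(s)\,\pi_s,\qquad v(s)=\frac{1+\sqrt\varepsilon}{2f\gamma}\,D(s).
$$

By Lemma 4, $\nu[\xi_s^2]=\nu[m_s^2]-2v(s)\{f\gamma+O(\varepsilon)\}\le1$. Since $\int v\,ds=O(\varepsilon^3)$, Proposition 3 applies with $E'=E+O(\varepsilon^3)$. In particular, the output lies in the ball.

Write $X=\sqrt{E'}\,Y$ and

$$
b'=\sqrt{E'}-\nu[ZX]=\sqrt{E'}\Big(t+\gamma\int v\,ds\Big)=b+O(\varepsilon^3).
$$

Because $1-\nu[\xi_s]=t+\gamma v(s)$, formula (4) becomes

$$
U(\xi)=\nu[J(X)]+bb'-\frac{b^2}2+\frac E2\gamma^2\int v^2ds+O(\varepsilon^6).
$$

Use $b\sqrt{E'}=t\sqrt{EE'}\le\frac t2(E+E')$ and $E'=\sigma^2+\nu[X^2]$. This gives

$$
U(\xi)\le e_{\rm RS}+\nu[\mathcal B(X)]+\frac E2\gamma^2\int v^2ds+O(\varepsilon^6), \tag{7}
$$

where $\mathcal B(x)=J(x)+\frac t2x^2-bZx+\Phi_t(bZ)$.

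The function $\mathcal B$ has its minimum, zero, at $X^0$. Since $J$ is concave on each half-line, $\mathcal B(x)\le\frac t2(x-X^0)^2$ whenever $x$ and $X^0$ have the same sign. Moreover,

$$
X=\big(1+O(\varepsilon^3)\big)X^0-\sqrt{E'}\int v\,\pi_s\,dB_s .
$$

We distinguish three cases.

1. Suppose $B_{s_0}$ is near $z_2$ or $z_3$. The signs of $X$ and $X^0$ agree outside a negligible event. By (L1) and (L2), the contribution to $\nu[\mathcal B(X)]$ is $O(\varepsilon^{9/2})$.
2. Otherwise, suppose $B_{s_0}\notin\mathrm{II}$. The stochastic integral is negligible by (L3), and the contribution is $O(\varepsilon^6)$.
3. In the remaining case, $|X|$ and $|X^0|$ lie in $(\lambda,a\lambda)$ and the signs agree, outside a negligible event. Hence $\mathcal B(X)=\frac12(t-\kappa)(X-X^0)^2$. By (L3) and the Itô isometry, the contribution is $\frac E2(t-\kappa)\gamma\int v^2ds+O(\varepsilon^{9/2})$.

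By (2), $t-\kappa=t/f=(f-1)\gamma+O(\varepsilon)$. Substituting into (7) and using (6), we obtain

$$
U(\xi)\le e_{\rm RS}+\frac E2f\gamma^2\int v^2ds+O(\varepsilon^{9/2})=e_{\rm RS}+C_*\varepsilon^4+O(\varepsilon^{9/2}). \tag{8}
$$

## 4. Replica symmetry breaking bound

### 4.1. General form

Let $\mathcal W$ be the set of continuous functions $w:[0,1]\to(0,1]$ for which $1/w$ is concave and nonincreasing. In replica language, $-(1/w)'$ is proportional to the zero-temperature Parisi function, and a constant $w$ is the RS ansatz.

Write each $X\in L^2(\mathcal F_1)$ as $X_0+\int\xi_s\,dB_s$, where $\xi$ is now any square-integrable adapted process. For $E'>\sigma^2$ define

$$
\mathcal P_{E'}(w)=\frac{\sigma^2w(0)}2+\frac{E'}2\int(w-w^2)\,ds+\inf_X\nu\Big[J(X)+\frac{w(0)}2X_0^2+\int w\Big(\frac{\xi_s^2}2-\sqrt{E'}\,\xi_s\Big)ds\Big]. \tag{9}
$$

**Proposition 5.** *Let $J$ be any nonnegative Lipschitz function with $J(0)=0$. For every $E'>\sigma^2$ and $w\in\mathcal W$,*

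$$
\min_{\|\boldsymbol x\|^2=M(E'-\sigma^2)}e(\boldsymbol x)\ge\mathcal P_{E'}(w)-o_P(1).
$$

The proof is in Appendix B. With high probability, $e$ has a bounded Lipschitz constant as a function of $\boldsymbol x/\sqrt M$ on any fixed ball. A finite grid of radii therefore transfers the bounds below from individual spheres to the ball.

### 4.2. Evaluation near the edge

Label the sphere with parameter $E'$ by $t'=b/\sqrt{E'}$. Then $t'<1$, because $b<\sigma$ by (A.1). The constant function $w=t'$ gives $\mathcal P_{E'}(w)=\Psi(b,t')$. Proposition 1, condition (3) and continuity in $a$ yield

$$
\Psi(b,t')\ge e_{\rm RS}+c\,(t'-t)^2\qquad\text{for }\sigma^2\le E'\le\sigma^2+\bar Q, \tag{10}
$$

with $c>0$ uniform near $a_c$. This is the required lower bound when $\varepsilon\le0$. When $\varepsilon>0$ is small, it disposes of all spheres with $|t'-t|\ge\varepsilon^{3/2}$.

For $|t'-t|<\varepsilon^{3/2}$, choose

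$$
w=t'+u,\qquad u(s)=\frac{(\varepsilon-\omega\sqrt{1-s})_+}{2f}.
$$

Where $u>0$, the concavity condition $ww''\ge2(w')^2$ reduces to $fw\ge\omega\sqrt{1-s}$, which holds for small $\varepsilon$. At the point where $u$ becomes positive, the slope of $1/w$ jumps down. Hence $w\in\mathcal W$.

In the part of (9) that is multiplied by $u$, use the inequality $\frac12\xi_s^2\ge\sqrt{E'}\,m_s\xi_s-\frac12E'm_s^2$. Put

$$
k=\sqrt{E'}\int u\,(1-m_s)\,dB_s .
$$

By the Itô isometry, the terms linear in $\xi$ combine to $-\nu[(bZ+k)X]$. The infimum over $X$ can now be taken pointwise, and we get

$$
\mathcal P_{E'}(w)\ge\Psi(b,t')+\frac{E'}2\int\Big\{u\big(1-2t'-\nu[m_s^2]\big)-u^2\Big\}ds-\nu\big[\Phi_{t'}(bZ+k)-\Phi_{t'}(bZ)\big]. \tag{11}
$$

We expand the last term in $k$.

*Linear part.* We have $b\,x_{t'}'(bZ)=\sqrt{E'}\,\eta'(Z)+O(\varepsilon^{3/2})$ in $L^1$, and $\int u\,ds=O(\varepsilon^3)$. The Itô isometry gives

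$$
\nu[k\,x_{t'}(bZ)]=E'\int u\big(1-t-\nu[m_s^2]\big)ds+O(\varepsilon^{9/2}).
$$

*Remainder.* The remainder is $O(k^2)$ pointwise, since $x_{t'}$ is Lipschitz. By (L1) and (L2), the event that $B_{s_0}$ is near some $z_j$ contributes $O(\varepsilon^{9/2})$.

Off that event, and outside a negligible one, $\Phi_{t'}$ is quadratic between $bZ$ and $bZ+k$, with second derivative $\eta'(B_{s_0})/t+O(\varepsilon^{3/2})$. By (L3), we may also replace $k$ by $\sqrt{E'}\,(1-\eta'(B_{s_0}))\int u\,dB_s$. Only the transient region contributes, because $\eta'(1-\eta')^2$ vanishes elsewhere. Using (2), the remainder is

$$
\frac E2\,\frac{f(f-1)^2\gamma}{t}\int u^2ds+O(\varepsilon^{9/2})=\frac E2(f-1)\int u^2ds+O(\varepsilon^{9/2}).
$$

Insert both parts into (11), and apply (10), Lemma 4 and (6):

$$
\mathcal P_{E'}(w)\ge e_{\rm RS}+\frac E2\int\Big\{u\big(\nu[m_s^2]-1\big)-fu^2\Big\}ds-O(\varepsilon^{9/2})=e_{\rm RS}+\frac{E\,\varepsilon^4}{48f\omega^2}-O(\varepsilon^{9/2}). \tag{12}
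$$

## 5. Phase transition and representation error

The bounds (8) and (12) match. For $\varepsilon\le0$, so do $U(m)=e_{\rm RS}$ and (10). This proves parts (i) and (ii) of Theorem 2.

### 5.1. Representation error

The bound on $\|\hat{\boldsymbol x}\|$ in part (iii) follows from (10) and part (i).

For the error, replace $J$ by $(1+\vartheta)J$ with $|\vartheta|$ small, and call the resulting RS function $\Psi^\vartheta$. It is smooth near $(t',\vartheta)=(t,0)$, and its $\vartheta$-derivative at that point is $\nu[J(X^0)]$. For $t'$ near $t$, (10) gives

$$
\Psi^\vartheta(b,t')\ge e_{\rm RS}+\vartheta\,\nu[J(X^0)]+c(t'-t)^2-C|\vartheta||t'-t|-C\vartheta^2\ge e_{\rm RS}+\vartheta\,\nu[J(X^0)]-C'\vartheta^2 .
$$

For the other $t'$ in the range of (10), the final bound holds by continuity, because (10) leaves a fixed gap there.

Apply Proposition 5 with constant $w$ to the modified energy, and evaluate that energy at $\hat{\boldsymbol x}$. By part (i),

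$$
\vartheta\Big\{\nu[J(X^0)]-\frac{J(\hat{\boldsymbol x})}M\Big\}\le C'\vartheta^2+O(\varepsilon_+^4)+o_P(1).
$$

Take $\vartheta=\pm\varepsilon^2$ if $\varepsilon>0$, and let $\vartheta\to0^\pm$ otherwise. This shows that $J(\hat{\boldsymbol x})/M=\nu[J(X^0)]+O(\varepsilon_+^2)+o_P(1)$. Subtracting from $e_N$ proves part (iii).

### 5.2. Removing the norm constraint

We find an admissible ball that, with high probability, contains every $\boldsymbol x\in\mathbb R^N$ with $e(\boldsymbol x)\le e_N$.

*A norm bound.* With high probability, $\|\boldsymbol A\|=O(1)$ and every submatrix of $\lceil\delta_0M\rceil$ columns has smallest singular value at least $0.9$, for some $\delta_0=\delta_0(\alpha)>0$ [21]. Suppose that

$$
e(\boldsymbol x)\le e(\boldsymbol 0),\qquad e(\boldsymbol x)\le C_0\lambda/2,\qquad a\lambda>C_0/\delta_0 .
$$

Since $J(x)\ge\frac\lambda2\min(|x|,a\lambda)$, we have $\sum_i\min(|x_i|,a\lambda)\le C_0M$. Let $S$ index the $\lceil\delta_0M\rceil$ largest entries in modulus. Then $|x_i|\le C_0/\delta_0$ off $S$. Also $\|\boldsymbol{Ax}\|\le2\|\boldsymbol y\|$. Hence

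$$
\|\boldsymbol x_{S^c}\|^2\le C_0^2M/\delta_0,\qquad 0.9\,\|\boldsymbol x_S\|\le2\|\boldsymbol y\|+\|\boldsymbol A\|\,\|\boldsymbol x_{S^c}\| . \tag{13}
$$

To check admissibility, we use the function $G(t')=2t'^2\Psi_t(b,t')$ from (A.3). It vanishes at $t$, so (3) holds if $G$ is strictly increasing on the relevant range. The RS quantities below are evaluated at $a_c$.

*Large $\lambda$.* Here $z_1\ge\lambda/\sigma\to\infty$. So $\nu[Z\eta]\to0$, and (1) gives $t\to1$ and $b\to\sigma$. From $f(f-1)\gamma=t$ and $f\gamma\le1-t$ we get $f\to\infty$, and hence $a_c\to2$.

We may take $C_0=2\sigma^2/\lambda$ in (13), which gives $\|\boldsymbol x\|^2\le5\sigma^2M$. For $\bar Q=5\sigma^2$, the range in (3) is contained in $[0.4,1]$. For $t'>\kappa$, (A.3) gives

$$
G'(t')=2t'\sigma^2-O\big(\lambda^3\varphi(\lambda/\sigma)\big)>0 .
$$

For $0.4\le t'\le\kappa$, we compare the two candidate maximisers. The function $t'x_{t'}(h)$ is the soft threshold of $h$ at level $\lambda$ when $|h|<\frac\lambda2\{1+(a+1)t'\}$, and equals $h$ beyond that point. The switching point exceeds $\lambda$, so the same estimate for $G'$ holds. Also, $G$ is continuous at $\kappa$. Thus $\bar Q$ is admissible.

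*Small $\lambda$.* The inequality $\nu[1_{|Z|>z_1}]\le1-t<1$ bounds $z_1$ below, because $\alpha<1$. Hence $t\le b/\sigma\to0$. The inequality $1-t\le\nu[Z^21_{|Z|>z_1}]$ then bounds $z_1$ above, so $b\asymp\lambda$.

Since $z_3-z_2=z_1/(f-1)$, we have $(f-1)\gamma\ge c\min(f-1,1)$. The edge equation $f(f-1)\gamma=t$ now gives $f-1=O(t)$ and $\kappa=O(t^2)$. So $\eta$ approaches a soft threshold, and $\sigma^2/E\ge\nu[\eta\,(Z-\eta)]$ stays bounded below. It follows that

$$
E=O(1),\qquad t\asymp\lambda,\qquad a_c\lambda\to\infty,\qquad e_{\rm RS}=O(\lambda).
$$

By Section 3, for $a$ close to $a_c$ we may take $C_0$ independent of $\lambda$. Then (13) gives a radius $\bar Q>Q$ independent of $\lambda$. On the range in (3) we have $t'\asymp\lambda\gg\kappa$, and $|x_{t'}(bZ)|\le b|Z|/t'$. So (A.3) gives $G'(t')=2t'\{\sigma^2-O(\lambda)\}>0$. Thus $\bar Q$ is admissible, and part (iv) is proved. ∎

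## 6. Conclusion and discussion

The RS formula fails immediately beyond the AT edge, but the failure is very mild. The energy is wrong only at fourth order, and the representation error is correct to first order. The edge marks the loss of stability of the fixed-point iteration in [1]. The error continues to improve just past it, and the incremental algorithm (5) still captures the leading correction to the energy. The formula for $\omega$ also separates two effects. The transient region causes the instability, but all three corners of the estimator, including the one that produces sparsity, determine its cost.

For intermediate $\lambda$, we have not excluded a lower minimum at a larger norm, outside every admissible ball. Our results there describe the minimum within the ball. We have also not shown that the algorithm is exactly optimal at a fixed $\varepsilon>0$.

Finally, for a smooth thresholding function the term $\sqrt\tau$ in Lemma 4 would be replaced by a term linear in $\tau$. This suggests a third-order transition for smooth rules, and a fourth-order one for other rules with corners, such as that of the minimax concave penalty. We leave both as conjectures.

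## Appendix A. The replica symmetric branch

We prove Proposition 1. Arguments $Z$ are omitted. At any RS solution, $\nu[\eta^2]\le\nu[Z\eta]=1-t$. With (1), this gives

$$
\kappa<t<1,\qquad t\sigma\le b\le\sigma\sqrt t<\sigma. \tag{A.1}
$$

### Stage 1: An inequality for thresholding functions

We claim that

$$
\mathbb E[\eta'\eta^2]<\mathbb E[\eta'^2]. \tag{A.2}
$$

For $0\le\eta\le z$, define

$$
S(z,\eta)=\begin{cases}\eta+\frac12(z-\eta)\eta^2,&\eta^2\le2,\\[2pt] \frac12z\eta^2+(\eta^2-\frac12\eta^4)/z,&\eta^2\ge2.\end{cases}
$$

Both expressions equal $z$ when $\eta^2=2$. The function $S(z,\eta(z))\varphi(z)$ vanishes at $z_1$ and at infinity. Subtracting its derivative from the integrand, we get

$$
\mathbb E[\eta'^2-\eta'\eta^2]=2\int_{z_1}^\infty I\,\varphi\,dz,\qquad I=\eta'^2-\eta'(\eta^2+S_\eta)+zS-S_z .
$$

If $\eta^2<2$, put $j=\eta'-1\ge0$ and $v=\eta(z-\eta)\ge0$. Then

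$$
I=\Big(j-\frac v2\Big)^2+\frac{v^2}4+j\Big(1-\frac{\eta^2}2\Big)+\frac{v\eta^2}2\ge0,
$$

with strict inequality just above $z_1$.

If $\eta^2>2$, put $r=\eta/z\in(0,1]$ and minimise over $\eta'$. This gives

$$
I\ge\frac{\eta^2(1-r)}{4r^2}\Big\{\eta^2(1-r+4r^3)-2r^2(1+3r)\Big\}\ge\frac{\eta^2(1-r)^3(1+r)}{2r^2}\ge0 .
$$

This proves (A.2). The argument also covers the soft threshold, which is the case $\kappa=0$.

### Stage 2: Nondegeneracy

Using $\partial_tx_t=-x_tx_t'$, at an RS solution we find

$$
\Psi_{tt}=\frac Et\big(1-\nu[\eta'\eta^2]\big),\qquad \Psi_{bt}=\frac{\sqrt E}t\big(\nu[Z\eta\eta']-1\big),\qquad \Psi_{bb}=\frac1t\,\nu[(1-Z^2)\eta'].
$$

If the solution is stable, (A.2) gives $\Psi_{tt}>0$. On the other hand, $s\mapsto\Psi(s\sqrt E,s)$ has second derivative at most $-E$, since $\Phi_t(h)$ is jointly convex in $(t,h)$. So the Hessian has determinant $\Delta<0$, and the implicit function theorem continues the solution locally and uniquely.

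Next let $G(t')=2t'^2\Psi_t(b,t')=\sigma^2t'^2+\nu[(t'x_{t'}(bZ))^2]-b^2$. For $t'>\kappa$, the product $t'x_{t'}$ depends on $t'$ only in the transient region. Therefore

$$
\frac{G'(t')}{2t'}=\sigma^2-\frac{\kappa}{t'-\kappa}\,\nu\big[x_{t'}^2\,1_{\lambda<|x_{t'}|<a\lambda}\big]=\sigma^2-\frac{2\kappa}{\alpha b}\int_\lambda^{a\lambda}x^2\,\varphi\Big(\frac{t'x+J'(x)}b\Big)dx. \tag{A.3}
$$

The right side is increasing in $t'$, and it is positive at $t$. Since $G(t)=0$, we conclude that $\Psi(b,t')>\Psi(b,t)$ for all $t'>t$.

### Stage 3: Monotonicity in $a$

Let $L=\partial_aJ$. It is nondecreasing in $|x|$, and $L'$ is nonzero exactly when $\lambda<|x|<a\lambda$. Since $\Psi_a=\nu[L(x_t(bZ))]$, we have

$$
\Psi_{ab}=\frac1t\,\nu[L'(X^0)\eta'Z]>0,\qquad \Psi_{at}=-\varrho\sqrt E\,\Psi_{ab}.
$$

Here $\varrho$ is a weighted average of $\eta(z)/z$ over $\mathrm{II}$. That ratio is increasing on $(z_2,z_3)$, so $\eta(z_2)/z_2<\varrho<1$.

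At a stable solution, Cramer's rule gives

$$
|\Delta|\,\frac{db}{da}=\frac{E\Psi_{ab}}t\Big\{1-\nu[\eta'\eta^2]-\varrho\big(1-\nu[Z\eta\eta']\big)\Big\}\ge\frac{E\Psi_{ab}}t(1-\varrho)\big(1-\nu[\eta'\eta^2]\big)>0 .
$$

With Gaussian integration by parts, it also gives

$$
|\Delta|\,\frac{dt}{da}=\frac{\sqrt E\,\Psi_{ab}}t\Big\{-\varepsilon+\nu\big[(\varrho Z-\eta)\,\eta''\big]\Big\}.
$$

On the positive axis, $\eta''$ is the measure $\delta_{z_1}+(f-1)(\delta_{z_2}-\delta_{z_3})$. The function $\varrho z-\eta(z)$ is positive at $z_1$ and $z_2$, and negative at $z_3$. Hence $dt/da>0$.

Consequently $f=1/(1-\kappa/t)$ decreases with $a$. So does $(f-1)\gamma=1-t-\nu[1_{|Z|>\lambda/b}]$. By (2), $d\varepsilon/da<0$.

### Stage 4: Continuation

At $\kappa=0$, equations (1) become

$$
t=1-\nu[1_{|Z|>z_1}],\qquad \frac{\sigma^2}{\lambda^2}=\frac1{tz_1^2}+\frac{\nu[(|Z|-z_1)_+]}{t^2z_1}.
$$

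On the range of $z_1$ where $t>0$, the last expression decreases strictly from $\infty$ to $0$. So there is exactly one solution. It has $\varepsilon=-t<0$ and is nondegenerate. Since $\Psi$ and its derivatives in $(b,t)$ are continuous up to $\kappa=0$, this solution continues uniquely to large $a$.

Take any stable solution and increase $a$. By Stage 3 and (A.1), it remains stable, stays in a compact part of the domain, and converges to the solution at $\kappa=0$. All stable solutions therefore lie on one branch, defined on a half-line with endpoint $a_c\ge2$.

As $a\downarrow a_c$, (A.1) keeps $b$ and $t$ away from zero. Also $(f-1)\gamma\ge\frac2\alpha z_1\varphi(z_3)$ stays bounded below, so stability and (2) keep $f$ bounded. The limit is thus a stable solution with $t>\kappa$, which forces $a_c>2$. It continues past $a_c$ by Stage 2. Since $a_c$ is the endpoint, $\varepsilon=0$ there. ∎

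## Appendix B. Derivation of the replica symmetry breaking bound

We prove Proposition 5. In this appendix we write $E$ for $E'$, and $Q=E-\sigma^2$.

We use the following standard facts about Ruelle probability cascades and Gibbs measures [16, Chapters 2–4].

- **(F1)** The expected logarithm of a cascade average is given by the Parisi recursion, and is additive over independent fields. Tilting a cascade by a function of its hierarchical Gaussian fields preserves the averaged law of the cascade overlap.
- **(F2)** Let $R$ be a positive definite kernel with unit diagonal. Add to the Gibbs exponent the term $N^{1/3}\sum_{p\ge1}2^{-p}c_pH_p$, where the $H_p$ are independent Gaussian fields with covariances $R^p$. If the logarithm of the partition function has fluctuations $O(\sqrt N)$, then the Ghirlanda–Guerra identities for $R$ hold asymptotically, on average over independent uniform $c_p\in[1,2]$.
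- **(F3)** An overlap array that satisfies these identities is nonnegative. Its law is a limit of the laws of overlap arrays of finite cascades.

### Stage 1: Reductions

We may assume that $\Lambda=1/w$ is piecewise linear with $\Lambda(1)=1$. Indeed, interpolate linearly between the points $(j/n,\Lambda(j/n))$, $j<n$, and $(1,1)$. This gives $w_n\in\mathcal W$ with $w_n\ge w$, $w_n(0)=w(0)$, and $w_n\to w$ in $L^2$. Near-minimisers in (9) are bounded in $L^2$, by comparison with $X=0$. Hence $\liminf_n\mathcal P_E(w_n)\ge\mathcal P_E(w)$.

By the Gaussian Poincaré inequality, the minimum of $e$ on the sphere has variance $O(1/M)$. It therefore suffices to bound its expectation. At a cost $O(\delta)$, we replace the sphere by a $\delta\sqrt M$-net $\Sigma$ of it, with $\log|\Sigma|\le C_\delta M$.

On $\Sigma$, the residuals $g_\mu(\boldsymbol x)=y_\mu-(\boldsymbol{Ax})_\mu$ are independent Gaussian fields with covariance $ER$, where

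$$
R(\boldsymbol x,\boldsymbol x')=\frac1E\Big(\sigma^2+\frac{\boldsymbol x\cdot\boldsymbol x'}M\Big).
$$

### Stage 2: Interpolation

Take $\beta$ so large that $\zeta=-\Lambda'/(\beta E)<1$. Let $(v_\ell)$ be a finite cascade with self-overlap one, whose overlap $R_*$ has distribution function $\zeta$ on $[0,1)$. Then

$$
\Lambda(s)=1+\beta E\;\mathbb E[1-\max(s,R_*)].
$$

Put $P(s)=E\int_0^sw^2$ and $\Theta(s)=(Es-\sigma^2)P(s)$. Let $h_1(\ell),\dots,h_N(\ell)$ be independent Gaussian fields with covariance $P(R_*)$.

For $r\in[0,1]$, let $M_r$ be a Poisson variable with mean $rM$, and define

$$
\mathcal Z_r=\sum_{\boldsymbol x\in\Sigma,\ \ell}v_\ell\exp\Big\{-\frac\beta2\sum_{\mu\le M_r}g_\mu(\boldsymbol x)^2-\beta J(\boldsymbol x)+\beta\sqrt{1-r}\;\boldsymbol h(\ell)\cdot\boldsymbol x+H_{\rm pert}(\boldsymbol x)\Big\}.
$$

Here $H_{\rm pert}$ is the perturbation in (F2). It changes $\mathbb E\log\mathcal Z_r$ by $o(N)$. Let $\phi(r)=-(\beta M)^{-1}\mathbb E\log\mathcal Z_r$, averaged also over the $c_p$.

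Let $\langle\cdot\rangle$ be the Gibbs average, and let $g$ be a fresh residual field. Poisson differentiation and Gaussian integration by parts give

$$
\phi'(r)=-\frac1\beta\,\mathbb E\log\big\langle e^{-\beta g^2/2}\big\rangle+\frac\beta2\Big\{\Theta(1)-\mathbb E\big\langle(ER-\sigma^2)P(R_*)\big\rangle\Big\}. \tag{B.1}
$$

By Jensen's inequality,

$$
0\le-\log\big\langle e^{-\beta g^2/2}\big\rangle\le\frac\beta2\langle g^2\rangle . \tag{B.2}
$$

So one extra row changes $\log\mathcal Z_r$ by $O(1)$ in $L^2$, and $\phi'$ is bounded.

We check the concentration required in (F2). Condition on everything except the cascade weights and the fields below the root. By cascade invariance, $\log\mathcal Z_r$ is then a constant plus a difference of two variables, each distributed as the logarithm of the total mass of the unnormalised cascade. Its conditional variance is therefore $O(1)$. The conditional mean has variance $O(N)$, by (B.2) and the Poisson and Gaussian Poincaré inequalities.

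### Stage 3: Convexity in the overlap

Fix $r$. To bound $\liminf_N\phi'(r)$ from below, it suffices by (F2) to treat subsequences, and choices of the $c_p$, along which the Ghirlanda–Guerra identities hold in the limit. We may also assume that the arrays $(R,R_*)$ converge jointly in law. By (F1), $R_*$ keeps its original law.

The first term of (B.1) is a continuous function of the law of the $R$-array. To see this, truncate the logarithm using (B.2) and approximate it by polynomials. By (F3), its limit can therefore be computed on finite cascades.

For a cascade whose overlap has distribution function $\tilde\zeta$, the Parisi recursion solves

$$
\partial_s\psi+\frac E2\big(\psi_{zz}+\tilde\zeta\,\psi_z^2\big)=0,\qquad \psi(1,z)=-\frac{\beta z^2}2 .
$$

With $\tilde\Lambda(s)=1+\beta E\int_s^1\tilde\zeta$, the solution is

$$
\psi(s,z)=-\frac{\beta z^2}{2\tilde\Lambda(s)}-\frac{\beta E}2\int_s^1\frac1{\tilde\Lambda}.
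$$

The first term of (B.1) thus converges to

$$
\mathsf H(R)=\frac E2\int\frac{ds}{1+\beta E\;\mathbb E[1-\max(s,R)]}.
$$

Now use the convexity of $x\mapsto1/x$ and the inequality $\max(s,R)-\max(s,R_*)\ge1_{s<R_*}(R-R_*)$. For any coupling of $R$ and $R_*$, they give

$$
\mathsf H(R)\ge\frac E2\int w\,ds+\frac{\beta E}2\,\mathbb E\big[P(R_*)(R-R_*)\big].
$$

The unknown overlap $R$ now cancels in (B.1), leaving $\frac\beta2\{\Theta(1)-\mathbb E\Theta(R_*)\}$. Integration by parts gives

$$
\beta\{\Theta(1)-\mathbb E\Theta(R_*)\}=\beta\int\zeta\,\Theta'\,ds=Q+\sigma^2w(0)-E\int w^2ds .
$$

By Fatou's lemma,

$$
\liminf_N\{\phi(1)-\phi(0)\}\ge\frac12\Big\{Q+\sigma^2w(0)+E\int(w-w^2)\,ds\Big\}. \tag{B.3}
$$

### Stage 4: The endpoints

By (B.2), replacing $M_1$ by $M$ changes $\phi(1)$ by $o(1)$. Hence $\mathbb E\min_\Sigma e\ge\phi(1)-o(1)$.

At $r=0$, let $\Phi(h)=\max_{|x|\le\sqrt{MQ}}\{hx-\frac12x^2-J(x)\}$, which is Lipschitz. On the sphere, $\boldsymbol h\cdot\boldsymbol x-J(\boldsymbol x)\le MQ/2+\sum_i\Phi(h_i)$. By (F1),

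$$
\phi(0)\ge-\frac{C_\delta}\beta-\frac Q2-\frac NM\,V-o(1),\qquad V=\frac1\beta\,\mathbb E\log\sum_\ell v_\ell\,e^{\beta\Phi(h_1(\ell))}. \tag{B.4}
$$

Note that $\beta\zeta P'=w'$. The stochastic control representation of the Parisi recursion [17, 20] states that

$$
V=\sup_{W}\mathbb E\Big[\Phi\Big(\sqrt E\int w\,dB_s+\int W_s\,w'\,ds\Big)-\frac12\int W_s^2\,w'\,ds\Big],
$$

where the supremum is over bounded adapted processes $W$.

Given $W$, let $X=X_0+\int\xi_s\,dB_s$ attain the maximum that defines $\Phi$, and put $X_s=\mathbb E[X\mid\mathcal F_s]$. Then $\mathbb E[XW_s-\frac12W_s^2]\le\frac12\mathbb EX_s^2$. Since $w(1)=1$, we also have

$$
\mathbb EX^2-\int\mathbb EX_s^2\,w'\,ds=w(0)X_0^2+\int w\,\mathbb E\xi_s^2\,ds .
$$

Hence $-V/\alpha$ is at least the infimum in (9). Add (B.3) and (B.4), and let $N\to\infty$, $\beta\to\infty$ and $\delta\to0$, in that order. ∎
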